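# On the fragmentation of the ideal joint hypothesis: the Wasserstein barycenter of three planar convex sets can have arbitrarily many components

Claude

*Autonomous unpublished manuscript*

**Abstract**
In multi-source domain adaptation, the ideal joint hypothesis can be modeled as the Wasserstein barycenter of the normalized labeling functions. Redko, Habrard and Sebban derived finite-sample inequalities by assuming that this barycenter, computed with an entropic penalty $\gamma$, is strongly log-concave and hence satisfies Talagrand's inequality. In this paper, we show that convexity assumptions on the labeling functions cannot play the same role. For every $k$, we construct three convex polygons in the plane such that the barycenter of their uniform measures has a support with at least $k$ connected components. Both the number of sets and the dimension are minimal. For suitable triples, including strongly log-concave ones, the Talagrand constant is infinite without the penalty and is $e^{\Theta(1/\gamma)}$ as $\gamma\to0$. We also give a one-parameter family of log-concave labeling functions that can be estimated at rate $n^{-1/2}$ in Wasserstein distance, while their barycenter cannot be estimated faster than $n^{-1/4}$ when $\gamma\le c/\log n$.

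**Keywords** Domain adaptation · Wasserstein barycenter · Transport inequalities · Lower bounds

## 1 Introduction

Generalization bounds for domain adaptation (DA) contain a term $\lambda$ equal to the error of the best hypothesis shared by all domains (Ben-David et al. 2010). Redko et al. (2019) proposed to study this term by normalizing the labeling functions into probability measures and measuring errors with the squared Wasserstein distance. The ideal joint hypothesis then becomes a Wasserstein barycenter (Agueh and Carlier 2011), and their finite-sample inequalities go through the distance between the true and empirical barycenters. In several dimensions (their Theorem 5), they add the entropic penalty of Bigot et al. (2019) and assume that the barycenters are strongly log-concave. This assumption serves only to invoke Talagrand's inequality, which bounds the Wasserstein distance by the square root of the Kullback–Leibler divergence. As it concerns the unknown solution of an optimization problem, one would like to replace it by an assumption on the labeling functions.

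With a single source, known results support this hope. The barycenter of the uniform measures on two convex bodies may have a non-convex support (Santambrogio and Wang 2016; see Zobel and Munk 2026 for consequences on shape constraints). That support is nevertheless connected, by the regularity theory of Caffarelli (1992). Moreover, the barycenter of two strongly log-concave measures satisfies a Poincaré inequality (see Han and Zhu 2026, Sect. 2.4, and the references there) and even Talagrand's inequality (Gozlan et al. 2026, Theorem 2.1).

In this paper, we show that the situation changes with a second source, already in the plane. Our contributions are the following: (1) for binary labeling functions with convex positive classes, the support of the ideal joint hypothesis can have arbitrarily many components; (2) for such labeling functions, and for strongly log-concave ones, the exponent $1/2$ in Talagrand's inequality can degrade to the trivial exponent $1/4$, and a small penalty $\gamma$ then restores it only with a constant $e^{\Theta(1/\gamma)}$; (3) on a family of log-concave labeling functions, every estimator of the barycenter loses at least a square root in its rate when $\gamma\le c/\log n$. These results concern the ideal joint hypothesis rather than the scalar $\lambda$. They limit the possible extensions of Theorem 5 of Redko et al. (2019) and are not counterexamples to its statement.

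Unstable barycenters of measures that are not log-concave appear in Carlier et al. (2024). For uniform measures on convex sets, the difficulty is that no density can be tuned and no bottleneck can be built into the inputs. We use thin sets, which reduce the problem to minimizing the variance of a sum with given marginals (Gaffke and Rüschendorf 1981), where the three densities must be concave. We arrange that one end of the optimal coupling generates a non-convex transport cost, to which the other, much lighter, end has to respond. Non-convex costs on the line are known to produce discontinuous couplings (Uckelmann 1997). To obtain exact gaps, we use a two-sided deformation argument borrowed from statistical mechanics (Pfister 1981).

The remainder of the paper proceeds as follows. Section 2 recalls the setting and the duality theory of barycenters. In Sect. 3, we construct and study three measures supported on segments. Section 4 passes to full-dimensional inputs and proves the three results. Section 5 concludes with open questions.

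## 2 Preliminary knowledge

In this section, we define the ideal joint hypothesis and collect the facts from optimal transport that we need.

### 2.1 Domain adaptation

We consider two source domains and one target domain, with fixed weights $\alpha_1,\alpha_2,\alpha_3>0$ of sum one. The instance space $\Omega\subset\mathbb R^2$ is an open disc. The normalized labeling functions form a triple $f=(f_1,f_2,f_3)$ of probability measures with compact supports in $\Omega$. A binary labeling function thus becomes the uniform measure on its positive class.

**Definition 1** The adaptability of $f$ is $\lambda(f)=\min_h\sum_i\alpha_iW_2^2(h,f_i)$, where $h$ ranges over probability measures. A minimizer $h_0$ is called an ideal joint hypothesis, or barycenter. For $\gamma>0$, the penalized barycenter $h_\gamma$ is the probability density on $\Omega$ that minimizes
$$\sum_i\alpha_iW_2^2(h,f_i)+\gamma\int_\Omega h\log h .$$

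We compare triples through
$$\Delta(f,f')=\sum_i\big[W_2(f_i,f_i')+d_H(\operatorname{supp}f_i,\operatorname{supp}f'_i)\big],$$
where $d_H$ is the Hausdorff distance. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For $b>0$, we set $e^{-b/\gamma}=0$ when $\gamma=0$.

### 2.2 Optimal transport and duality

The Talagrand constant $C_T(h)$ is the smallest $C\in[0,\infty]$ such that $W_2^2(\nu,h)\le C\,\mathrm{KL}(\nu\|h)$ for all $\nu$. It is finite if $h$ is strongly log-concave, that is, a log-concave function times a Gaussian density. For arbitrary probability measures on $\Omega$, Pinsker's inequality gives
$$W_2(\nu,h)\le\operatorname{diam}(\Omega)\,\big(\mathrm{KL}(\nu\|h)/2\big)^{1/4}.\tag{1}$$

For $\xi=(\xi_1,\xi_2,\xi_3)\in\prod_i\operatorname{supp}f_i$, let $\bar\xi=\sum_i\alpha_i\xi_i$ and $Q(\xi)=\sum_i\alpha_i|\xi_i-\bar\xi|^2$. The following facts are standard (Kellerer 1984; Agueh and Carlier 2011).

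- The value $\lambda(f)$ is the minimum of $\mathbb E\,Q(\xi)$ over all couplings of $f_1,f_2,f_3$. The barycenters are the laws of $\bar\xi$ under optimal couplings, and the barycenter is unique if the $f_i$ have densities.
- There exist continuous functions $u_i$ with $\sum_iu_i(\xi_i)\le Q(\xi)$ on $\prod_i\operatorname{supp}f_i$ and $\sum_i\int u_i\,df_i=\lambda(f)$.

We call such a $u$ a *dual solution*, and the set where $\sum_iu_i(\xi_i)=Q(\xi)$ its *contact set*. The contact set is compact and carries every optimal coupling. In particular, it projects onto each $\operatorname{supp}f_i$.

To any continuous $u=(u_1,u_2,u_3)$ we associate
$$V(s)=\sum_i\min_{\xi_i\in\operatorname{supp}f_i}\big(\alpha_i|s-\xi_i|^2-u_i(\xi_i)\big)=\min_\xi\Big(|s-\bar\xi|^2+Q(\xi)-\sum_iu_i(\xi_i)\Big).\tag{2}$$
Thus $V\ge0$ on $\bar\Omega$ if and only if $\sum_iu_i\le Q$. For a dual solution, $\{V=0\}$ is the image of the contact set under $\xi\mapsto\bar\xi$.

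**Lemma 1** *For every $f$ and $\gamma\ge0$, there are functions $u_i$ on $\bar\Omega$, bounded and Lipschitz uniformly in $f$ and $\gamma$, such that $\min_{\bar\Omega}V=0$ and*
$$\sum_i\alpha_iW_2^2(h_\gamma,f_i)=\int V\,dh_\gamma+\sum_i\int u_i\,df_i.\tag{3}$$
*If $\gamma=0$, every barycenter is concentrated on $\{V=0\}$. If $\gamma>0$, then $h_\gamma\propto e^{-V/\gamma}$, and for $\gamma\le 1$ and $t>0$,*
$$h_\gamma(V\ge t)\le C\gamma^{-2}e^{-t/\gamma}.\tag{4}$$

*Proof* For $\gamma=0$, take a dual solution. On $\operatorname{supp}f_1$ we have $u_1=\min_{\xi_2,\xi_3}(Q-u_2-u_3)$, and likewise for the other indices. Hence the $u_i$ are uniformly Lipschitz, and they extend to $\bar\Omega$ with the same Lipschitz constants.

For $\gamma>0$, Carlier et al. (2021, Proposition 3.5) show that $h_\gamma\propto\exp(-\sum_i\varphi_i/\gamma)$. Here $\varphi_i$ is the Kantorovich potential from $h_\gamma$ to $f_i$ for the cost $\alpha_i|s-\xi_i|^2$, which is unique on $\Omega$ up to a constant. Let $u_i(\xi_i)=\inf_{s\in\Omega}(\alpha_i|s-\xi_i|^2-\varphi_i(s))$. These functions are uniformly Lipschitz, $V=\sum_i\varphi_i$, and (3) is Kantorovich duality.

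In both cases we add constants to the $u_i$ so that $u_1$ and $u_2$ vanish somewhere and $\min V=0$. This bounds all three functions. Finally, $V$ is uniformly Lipschitz with minimum zero, so $\int_\Omega e^{-V/\gamma}\ge c\gamma^2$, which gives (4). □

## 3 Ideal joint hypothesis of three measures on segments

### 3.1 Construction

Let $Y$ and $Z$ take values in $[0,1]$, with distribution functions
$$F_Y(y)=\tfrac52y^{3/2}-\tfrac32y^{5/2},\qquad F_Z(z)=1-\tfrac{15}8(1-z)^2+\tfrac78(1-z)^{9/4}.$$
Their densities $\frac{15}4\sqrt y\,(1-y)$ and $\frac{15}4(1-z)-\frac{63}{32}(1-z)^{5/4}$ are concave and positive on $(0,1)$. We have
$$F_Z(1-t)-F_Y(1-t)=\int_0^ts\Big[\tfrac{63}{32}s^{1/4}-\tfrac{15}4\big(1-\sqrt{1-s}\big)\Big]ds .$$
The bracket is strictly concave, vanishes at $0$ and is positive near $0$, while the integral vanishes at $t=1$. Hence $F_Z>F_Y$ on $(0,1)$.

The displacement $D(z)=F_Y^{-1}(F_Z(z))-z$ is therefore continuous and positive on $(0,1)$. Expanding at the endpoints gives $D(z)\asymp z^{2/3}$ near $0$ and $D(z)\sim\frac7{30}(1-z)^{5/4}$ near $1$, so that
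$$D(z)\asymp\min\{z^{2/3},(1-z)^{5/4}\}.\tag{5}$$

The third law depends on a parameter $\ell>0$ and on a number $\delta\in(0,\frac12]$ that will be fixed in Lemma 2. With $\eta=10^{-4}$ and $\psi(x)=9+\sin(15\log x)$, define for $x>0$
$$F_X(x)=\tfrac52x^{3/2}\big(1+\omega(x)\big),\qquad\omega(x)=\eta\,\psi(x/\ell)+A\sqrt x,$$
where $A\in(0,\delta^{-2})$ is determined by $F_X(\delta)=1$. Let $X$ have distribution function $F_X$ on $[0,\delta]$. **Its law is unchanged when $\ell$ is multiplied by $\Lambda=e^{2\pi/15}$.**

The first and third derivatives of $x^{3/2}\sin(15\log(x/\ell))$ are bounded in absolute value by $16\sqrt x$ and $3400\,x^{-3/2}$, respectively. Since $3400\eta<\frac38$, the function $F_X'$ is concave, and $F_X'(x)\ge\frac52\sqrt x$. The latter bound gives
$$|F_X^{-1}(p)-F_X^{-1}(p')|\le|p-p'|^{2/3}\qquad(p,p'\ge0).\tag{6}$$

Let $e_1=(1,0)$, $e_2=(\frac12,\frac{\sqrt3}2)$ and $e_3=(-\frac12,\frac{\sqrt3}2)$. We denote by $f^\ell$ the triple of laws of $Xe_1/\alpha_1$, $Ye_2/\alpha_2$ and $Ze_3/\alpha_3$, and we fix a disc $\Omega$ containing the three segments. In the coordinates $(x,y,z)$,
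$$\bar\xi=\Big(x+\frac{y-z}2,\ \frac{\sqrt3}2(y+z)\Big),\tag{7}$$
and $Q$ equals $\frac12(y-z-x)^2$ plus a sum of functions of one variable. After absorbing these functions, a dual solution satisfies
$$u_1(x)+u_2(y)+u_3(z)\le\tfrac12(y-z-x)^2,$$
with equality on its contact set $\Gamma$.

In the rest of this section, $u$ is any dual solution, $(X,Y,Z)$ is any optimal coupling, and $T=Y-Z$. Constants do not depend on these choices or on $\ell$.

### 3.2 The effective cost

We eliminate $x$ by setting $g(t)=\min_{x\in[0,\delta]}\big[\frac12(t-x)^2-u_1(x)\big]$. Then
$$u_2(y)+u_3(z)\le g(y-z),\quad\text{with equality on }\Gamma.\tag{8}$$
The function $t^2/2-g(t)$ is a maximum of affine functions with slopes in $[0,\delta]$. Let $a(t)$ be its right derivative, so that $g'(t)=t-a(t)$ almost everywhere.

On $\Gamma$, the coordinate $x$ is a subgradient of this convex function at $y-z$. Thus $T\le t$ implies $X\le a(t)$, and $T>t$ implies $X\ge a(t)$. Since $X$ has no atoms,
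$$a(t)=F_X^{-1}\big(\mathbb P(T\le t)\big).\tag{9}$$

We will compare $a$ with the explicit function $a_0(t)=F_X^{-1}(\frac52t_+^{3/2})$. Note that $\omega(x)\le\frac54\omega(x')$ whenever $x\le x'$. This first gives $F_X(4\delta)>\frac52$, and so $a_0\le4\delta$ on $[-1,1]$. Next, for $t>0$,
$$t-a_0(t)=t\rho(t),\qquad\rho(t)=1-\big(1+\omega(a_0(t))\big)^{-2/3}.$$
The map $w\mapsto1-(1+w)^{-2/3}$ is concave and increasing, and it vanishes at $0$. With $\kappa=\frac18\big(1-(1+8\eta)^{-2/3}\big)$, we therefore have
$$8\kappa\le\rho(t)\le\tfrac54\rho(t')\qquad(0<t\le t').\tag{10}$$

**Lemma 2** *If $\delta$ is a sufficiently small absolute constant, then*
$$0\le a(t)\le2t_+,\qquad|a(t)-a_0(t)|\le Ct_+^{16/15}\qquad(|t|\le1),\tag{11}$$
$$D(z)/5\le y-z\le C(1-y)^{5/4}\qquad\big((x,y,z)\in\Gamma\big).\tag{12}$$

*Proof* In this proof, constants are also independent of $\delta$. Let
$$M=\sup_{|t|\le1}\big(|a(t)-a_0(t)|-\kappa t_+\big)\in[0,4\delta].$$
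Since $a$ is nonnegative and nondecreasing, the supremum may be restricted to $t\in[0,1]$. The main point is to show that $M=0$.

*Step 1: nested pairs.* Let $(x,y,z)$ and $(x',y',z')$ be points of $\Gamma$ with $y<y'$ and $z'<z$. Put $t=y-z$ and $t'=y'-z'$. We claim that
$$t'\le5t_++5M/\kappa.\tag{13}$$
Assume that $t'>5t_+$, and let $m=\min\{y'-y,\,z-z'\}\le(t'-t)/2$. Exchanging $z$ and $z'$ in (8) gives
$$g(t)+g(t')\le g(t+m)+g(t'-m).$$
Hence there is $\theta\in[0,m]$ such that $p=t+\theta$ and $p'=t'-m+\theta$ satisfy $p'-a(p')\le p-a(p)$. We have $p'-p\ge\frac25t'$ and $p\le\frac35t'$. Therefore
$$p_+\le\tfrac32(p'-p),\qquad p_++p'_+\le4(p'-p).$$

If $p>0$, then (10) yields
$$\big(p'-a_0(p')\big)-\big(p-a_0(p)\big)\ge\rho(p')\big(p'-\tfrac54p\big)\ge5\kappa(p'-p).$$
If $p\le0$, the left-hand side is at least $8\kappa(p'-p)$. In both cases, the definition of $M$ gives
$$0\ge5\kappa(p'-p)-\kappa(p_++p'_+)-2M\ge\tfrac25\kappa t'-2M,$$
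which proves (13).

*Step 2: a lower bound on displacements.* We claim that on $\Gamma$,
$$D(z)\le5(y-z)_++5M/\kappa.\tag{14}$$
We may assume $y<z+D(z)$. For $y<y''<z+D(z)$, we have
$$\mathbb P(Z<z,\,Y>y'')\ge F_Z(z)-F_Y(y'')>0.$$
So $\Gamma$ contains a point with $z'<z$ and $y'>y''$, and thus with $t'>y''-z$. Apply (13) and let $y''\uparrow z+D(z)$.

*Step 3: $M=0$.* Fix $t\in[0,1]$ and put $\sigma=t+M\le3$. By (5) and (14), the event $T\le t$ forces $Z\le C\sigma^{3/2}$ or $1-Z\le C\sigma^{4/5}$. Since also $T\le Y$,
$$F_Y(t)\le\mathbb P(T\le t)\le\tfrac52\big(t+C\sigma^{3/2}\big)^{3/2}+C\sigma^{8/5}.$$
It follows that $|\mathbb P(T\le t)-\frac52t^{3/2}|\le C\sigma^{8/5}$, and then
$$|a(t)-a_0(t)|\le\min\{C\sigma^{16/15},4\delta\}\le C\delta^{1/16}(t+M).\tag{15}$$
The first inequality in (15) uses (6) and (9). The second bounds the minimum by the geometric mean with weights $\frac{15}{16}$ and $\frac1{16}$.

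We now fix $\delta$ so that the last factor $C\delta^{1/16}$ is at most $\kappa$. Then $M\le\kappa M$, and so $M=0$. Together with (15) and $a_0(t)\le t_+$, this proves (11).

*Step 4: proof of (12).* The lower bound follows from (14) when $0<z<1$, and it is trivial when $z=0$. Suppose that $z=1$ and $y<1$. Then $\Gamma$ has a point with $y'>y$ and $0<z'<1$. This point has $t'>0$, contrary to (13). So $z=1$ forces $y=1$, and the lower bound holds on all of $\Gamma$.

For the upper bound, take $(x',y',z')\in\Gamma$ and define $z^\circ$ by $F_Z(z^\circ)=F_Y(y')$, so that $y'=z^\circ+D(z^\circ)$. If $z'\ge z^\circ$, then $y'-z'\le D(z^\circ)$. Otherwise, for $z'<z''<z^\circ$, the event $\{Y<y',\,Z>z''\}$ has positive probability, and (13) gives $y'-z'\le5(y'-z'')$. In both cases $y'-z'\le5D(z^\circ)$. We conclude by (5), because
$$(1-z^\circ)^2\le1-F_Z(z^\circ)=1-F_Y(y')\le\tfrac{15}8(1-y')^2.\qquad\square$$

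This lemma separates the roles of the two ends of the coupling. The event $T\le t$ receives a mass of order $t^{3/2}$ from the end $y=z=0$, and only of order $t^{8/5}$ from the end $y=z=1$. The first end thus determines $g$ near zero, and the oscillation of $\psi$ makes $g$ non-convex at every small scale.

### 3.3 Gaps in the support

Near the second end, the laws of $Y$ and $Z$ look like the same multiple of Lebesgue measure. The next lemma describes the potentials in that limit.

**Lemma 3** *Let $G\in C^1(\mathbb R)$ be such that $G(t)-t^2/2$ is concave. Let $p,q$ be Lipschitz functions on $\mathbb R$ with*
$$E(v,w):=G(v-w)-p(v)-q(w)\ge0.$$
*Let $\pi$ be a measure on a strip $\{0\le v-w\le B\}$ whose two marginals are Lebesgue measure. If $E=0$ on $\operatorname{supp}\pi$, then $p(v)+q(w)$ is an affine function of $v-w$.*

*Proof* Every $v$ has a partner $w$ with $(v,w)\in\operatorname{supp}\pi$. Hence $p(v)+q(v)=G(v-w)+q(v)-q(w)$ is a bounded function of $v$.

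Fix $\tau\in\mathbb R$ and a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For large $R$, the maps $\Phi_\pm(v)=v\pm\tau\chi(v/R)$ are diffeomorphisms equal to the identity outside $[-2R,2R]$, and
$$(\Phi_\pm^{-1})'(v)=1\mp\frac\tau R\chi'(v/R)+O(R^{-2}).$$
Put $e=\tau(\chi(v/R)-\chi(w/R))$. Then
$$\sum_\pm\int E(\Phi_\pm v,\Phi_\pm w)\,d\pi\le\int e^2\,d\pi-\int(p+q)\big[(\Phi_+^{-1})'+(\Phi_-^{-1})'-2\big]dv=O(1/R).\tag{16}$$
To obtain the inequality in (16), we subtract $2E(v,w)=0$ from the integrand, use $G(t+e)+G(t-e)-2G(t)\le e^2$, and change variables in the two marginals. Both integrands on the right are $O(R^{-2})$ and vanish outside a set of measure $O(R)$.

Letting $R\to\infty$ gives $E(v+\tau,w+\tau)=0$ for all $(v,w)\in\operatorname{supp}\pi$ and all $\tau$. Thus, for some $t_0$, we have $p(v)+q(v-t_0)=G(t_0)$ for every $v$. As $E\ge0$, it follows that
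$$p(v+\tau)-p(v)\le G(t_0+\tau)-G(t_0)\qquad(v,\tau\in\mathbb R).$$
Letting $\tau\to0$ from both sides shows that $p'=G'(t_0)$ almost everywhere. Hence $p(v)+q(w)=G(t_0)+G'(t_0)(v-w-t_0)$. □

Let $a_\infty$ be the inverse of the increasing function $x\mapsto x(1+\eta\psi(x))^{2/3}$, extended by zero to $(-\infty,0]$, and let
$$G(t)=\int_0^t\big(s-a_\infty(s)\big)\,ds.$$
This function satisfies the assumption of Lemma 3. At $x_*=e^{\pi/15}$, the derivative of $x(1+\eta\psi(x))^{2/3}$ is $(1-\eta)(1+9\eta)^{-1/3}<1$. Consequently,
$$G''(t_*)<0\quad\text{at }t_*=x_*(1+9\eta)^{2/3}.\tag{17}$$
We set $c_*=x_*+t_*/2$ and define the open quadrant
$$U_\ell=\{s\in\mathbb R^2:\ s_1<c_*\ell,\ s_2>\sqrt3/2\}.$$

**Lemma 4** *There are $\ell_0,c_1,c_2>0$ such that the following holds for $0<\ell<\ell_0$. For every dual solution of $f^\ell$, the image of $\Gamma$ under (7) does not meet $\partial U_\ell$. Moreover, every barycenter of $f^\ell$ satisfies*
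$$2c_1\ell^{8/5}\le h_0(U_\ell)\le\tfrac12c_2\ell^{8/5}.$$

*Proof* Take a point of $\Gamma$ with $y+z\ge1$, and put $t=y-z$ and $s_1=x+t/2$. By (12), $1\le2z+t\le2z+Cz^{5/4}$, so $z\ge c$. By (11), $0\le x\le2t$. Using (5) and (12), we obtain
$$s_1\asymp t\asymp(1-z)^{5/4}\quad\text{on }\Gamma\cap\{y+z\ge1\}.\tag{18}$$
On $\Gamma$ we have $y\ge z$, so $z>\frac12$ implies $y+z>1$. The mass bounds now follow from (18) and $\mathbb P(1-Z<r)\asymp r^2$. If $y+z=1$, then $z\le\frac12$ and $s_1\ge c$. This excludes the horizontal side of $\partial U_\ell$ for small $\ell$.

For the vertical side, suppose that there are $\ell_n\to0$, dual solutions for $f^{\ell_n}$, and contact points $(x_n,y_n,z_n)$ with
$$y_n+z_n\ge1,\qquad x_n+(y_n-z_n)/2=c_*\ell_n.$$
We omit the index $n$ on $u$, $g$, $a$ and $a_0$. By (18), $1-z_n\asymp\ell_n^{4/5}$, which is much larger than $\ell_n$.

*Rescaling the cost.* On $t>0$, the function $a_0(\ell_nt)/\ell_n$ is the inverse of $x\mapsto x(1+\eta\psi(x)+A\sqrt{\ell_nx})^{2/3}$, and $A$ is bounded. By (11), $a(\ell_nt)/\ell_n\to a_\infty(t)$ locally uniformly on $\mathbb R$. Therefore
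$$G_n(t):=\frac{g(\ell_nt)-g(0)}{\ell_n^2}\longrightarrow G(t)$$
locally uniformly, with $|G_n'(t)|\le|t|$ for almost every $|t|\le1/\ell_n$.

Put $v_n=(y_n-z_n)/\ell_n$. This sequence is bounded, and $x_n/\ell_n-a_\infty(v_n)\to0$ by the subgradient property of $x_n$. Since $a_\infty(t)+t/2$ is strictly increasing and equals $c_*$ at $t_*$, we get $v_n\to t_*$.

*Rescaling the coupling.* Write $(y,z)=(z_n+\ell_nv,\,z_n+\ell_nw)$. By (12), there is a constant $B$ with the following property: for each fixed $R$ and all large $n$, every contact point with $|v|\le R$ or $|w|\le R$ satisfies
$$0\le v-w\le B.\tag{19}$$
Let $\pi_n$ be the law of $(Y,Z)$ in these coordinates, divided by $\frac{15}4(1-z_n)\ell_n$. Both marginal densities of $\pi_n$ tend to $1$ locally uniformly. Along a subsequence, $\pi_n$ converges vaguely to a measure $\pi$. By (19), $\pi$ is carried by the strip $\{0\le v-w\le B\}$, and no marginal mass escapes in the limit. So both marginals of $\pi$ are Lebesgue measure.

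*Rescaling the potentials.* Define
$$p_n(v)=\frac{u_2(z_n+\ell_nv)+u_3(z_n)-g(0)}{\ell_n^2},\qquad q_n(w)=\frac{u_3(z_n+\ell_nw)-u_3(z_n)}{\ell_n^2}.$$
By (8), $p_n(v)+q_n(w)\le G_n(v-w)$, with equality at contact points. Fix a bounded interval and let $n$ be large. Each $v$ in the interval has a contact partner $w$ satisfying (19). Hence, for $|v'-v|\le1$,
$$p_n(v')-p_n(v)\le G_n(v'-w)-G_n(v-w)\le(B+1)|v'-v|.$$
The same argument applies to $q_n$. Moreover, $q_n(0)=0$ and $p_n(v_n)=G_n(v_n)$. Along a further subsequence, $p_n$ and $q_n$ thus converge locally uniformly to Lipschitz functions $p$ and $q$.

The limits $G,p,q,\pi$ satisfy the assumptions of Lemma 3, and $p(t_*)+q(0)=G(t_*)$. So an affine function touches $G$ from below at $t_*$, which contradicts (17). □

Since $f^\ell=f^{\ell/\Lambda}$, the lemma applies to a single triple at all the scales $\ell\Lambda^{-j}$. The masses of the corresponding quadrants are positive and tend to zero. The support of every barycenter of $f^\ell$ therefore has infinitely many components.

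## 4 Analysis of $h_\gamma$ for full-dimensional inputs

We now show that any finite number of these gaps survives a thickening of the segments. Under a small penalty, the gaps become regions of exponentially small mass.

### 4.1 Number of components

**Lemma 5** *Let $I\subset(0,\ell_0)$ be compact. There are $\varepsilon_0,\gamma_0,r,b>0$ such that, whenever $\ell\in I$, $\Delta(f,f^\ell)<\varepsilon_0$ and $0\le\gamma\le\gamma_0$, any barycenter $h_\gamma$ of $f$ with penalty $\gamma$ satisfies*
$$h_\gamma\{s:\operatorname{dist}(s,\partial U_\ell)\le r\}\le e^{-b/\gamma},\qquad c_1\ell^{8/5}\le h_\gamma(U_\ell)\le c_2\ell^{8/5}.\tag{20}$$
*Consequently, for every probability measure $\nu$,*
$$W_2^2(\nu,h_\gamma)\ge r^2\big(\nu(U_\ell)-h_\gamma(U_\ell)-e^{-b/\gamma}\big).\tag{21}$$

*Proof* Consider any sequences $\ell_n\in I$, $\gamma_n\to0$ and $f^{(n)}$ with $\Delta(f^{(n)},f^{\ell_n})\to0$. Let $h^n$ be corresponding barycenters, and let $u^n$ and $V^n$ be given by Lemma 1. Along a subsequence, $\ell_n\to\ell$, $u^n\to u$ uniformly and $h^n\to h$ weakly. Then $\Delta(f^{(n)},f^\ell)\to0$, so $V^n$ converges uniformly on $\bar\Omega$ to the function $V\ge0$ associated with $u$ and $f^\ell$.

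By Lemma 1, $\int V^n\,dh^n\to0$. Passing to the limit in (3) gives
$$\lambda(f^\ell)\le\sum_i\alpha_iW_2^2(h,f_i^\ell)=\sum_i\int u_i\,df_i^\ell\le\lambda(f^\ell),$$
where the last inequality holds because $\sum_iu_i\le Q$. Thus $h$ is a barycenter of $f^\ell$ and $u$ is a dual solution. By Lemma 4, $V>0$ on $\bar\Omega\cap\partial U_\ell$ and $h(\partial U_\ell)=0$.

This has two consequences along the subsequence. First, no points $s_n\in\bar\Omega$ can satisfy both $\operatorname{dist}(s_n,\partial U_{\ell_n})\to0$ and $V^n(s_n)\to0$. Second, $h^n(U_{\ell_n})\to h(U_\ell)$, because $U_{\ell_n}$ is a translate of $U_\ell$ by a vector tending to zero.

Arguing by contradiction, we obtain $\varepsilon_0,\gamma_0,r,b$ for which the mass bounds in (20) hold and the function of Lemma 1 is at least $2b$ at all points of $\bar\Omega$ within distance $r$ of $\partial U_\ell$. After decreasing $\gamma_0$, Lemma 1 gives the first bound in (20).

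Finally, in any coupling of $S\sim h_\gamma$ and $S'\sim\nu$, the event $\{S\notin U_\ell,\,S'\in U_\ell\}$ has probability at least $\nu(U_\ell)-h_\gamma(U_\ell)$. On this event, $|S-S'|\ge r$ unless $S$ is within distance $r$ of $\partial U_\ell$. This proves (21). □

From now on, $L>1$ is a fixed integer power of $\Lambda$ such that $c_2L^{-8/5}\le c_1/2$.

**Theorem 1** *For all positive weights and every $k\ge1$, there are three convex bodies in the plane such that the barycenter of their uniform measures has a support with at least $k$ connected components. The same conclusion holds for every triple of densities sufficiently close to these uniform measures in the distance $\Delta$.*

*In particular, the bodies may be taken to be polygons, or smooth and uniformly convex. The uniform measures may also be replaced by strongly log-concave measures on the same bodies.*

*Proof* Fix $\ell<\ell_0$, and apply Lemma 5 to $I=\{\ell,\ell/L,\dots,\ell/L^k\}$. All these parameters give the same triple $f^\ell$.

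Let $\phi_1,\phi_2,\phi_3$ be the densities of $X,Y,Z$ on their closed intervals $I_1,I_2,I_3$, and let $e_i^\perp$ be a unit normal to $e_i$. Define
$$K_i=\alpha_i^{-1}\{te_i+\tau e_i^\perp:\ t\in I_i,\ 0\le\tau\le\varepsilon\phi_i(t)\}.$$
These sets are convex because the $\phi_i$ are concave. Under the uniform measure on $K_i$, the coordinate $t$ has density $\phi_i$. So, for small $\varepsilon$, the triple $f$ of uniform measures satisfies the open condition $\Delta(f,f^\ell)<\varepsilon_0$.

For any triple satisfying this condition, consider the disjoint open sets
$$U_{\ell/L^j}\setminus\overline{U_{\ell/L^{j+1}}},\qquad j=0,\dots,k-1.$$
By (20) with $\gamma=0$, their boundaries do not meet $\operatorname{supp}h_0$. By the choice of $L$, each has positive mass. Each of them therefore contains a component of the support.

For the last assertions, the uniform measure on a convex body depends continuously on the body in the Hausdorff distance. Also, the strongly log-concave densities proportional to $e^{-\beta|s|^2}\mathbf 1_{K_i}(s)$ tend to the uniform ones as $\beta\downarrow0$. □

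The theorem extends to more domains by repeating the bodies, and to higher dimensions by taking products with a fixed cube. Neither parameter can be lowered. On the line, the barycenter averages the quantile functions, so uniform measures on intervals give a uniform measure on an interval. For two convex bodies, the optimal map is continuous in the interior (Caffarelli 1992), so the support of the barycenter is the closure of a connected set.

### 4.2 Transport-entropy inequalities

Our next result determines what remains of the Talagrand inequality used in step (9) of Redko et al. (2019).

**Theorem 2** *For all positive weights, there are a disc $\Omega$, three convex bodies in $\Omega$ and constants $b,c,C,\gamma_0>0$ such that the following holds for their uniform measures, and also for a triple of strongly log-concave measures on them.*

1. *For $0\le\gamma\le\gamma_0$ and every $\epsilon\in(0,1]$ with $\epsilon\ge e^{-b/\gamma}$, there is a probability measure $\nu$ with*
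$$\mathrm{KL}(\nu\|h_\gamma)\le\epsilon\qquad\text{and}\qquad W_2(\nu,h_\gamma)\ge c\,\epsilon^{1/4}.$$
2. *We have $C_T(h_0)=\infty$, and $e^{c/\gamma}\le C_T(h_\gamma)\le e^{C/\gamma}$ for $0<\gamma\le\gamma_0$.*

*Proof* Fix $\ell<\ell_0$ with $c_2\ell^{8/5}\le\frac12$, and take the triples from the proof of Theorem 1. By (20), $m=h_\gamma(U_\ell)$ lies in $[c,\frac12]$. Let $t=\sqrt{m(1-m)\epsilon}$ and
$$\nu=\Big(1+\frac tm\mathbf 1_{U_\ell}-\frac t{1-m}\mathbf 1_{U_\ell^c}\Big)h_\gamma .$$
This is a probability measure since $t\le1-m$, and $\mathrm{KL}(\nu\|h_\gamma)\le\chi^2(\nu\|h_\gamma)=\epsilon$. Moreover,
$$W_2^2(\nu,h_\gamma)\ge r^2\big(t-e^{-b/\gamma}\big)\ge r^2\sqrt\epsilon\,\Big(\sqrt{m(1-m)}-e^{-b/(2\gamma)}\Big).$$
The first inequality is (21), and the second uses $\epsilon\ge e^{-b/\gamma}$. This proves part 1 for small $\gamma_0$.

Part 1 gives $C_T(h_\gamma)\ge c\,\epsilon^{-1/2}$. The lower bounds of part 2 follow by letting $\epsilon\to0$ when $\gamma=0$, and by taking $\epsilon=e^{-b/\gamma}$ and decreasing $\gamma_0$ otherwise.

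For the upper bound, the standard Gaussian measure conditioned on $\Omega$ satisfies a logarithmic Sobolev inequality (Bobkov and Ledoux 2000). By Lemma 1, the logarithm of the density of $h_\gamma$ with respect to this measure has oscillation at most $C/\gamma$. Such a perturbation multiplies the logarithmic Sobolev constant by at most $e^{C/\gamma}$ (Holley and Stroock 1987). That constant bounds $C_T$ up to an absolute factor (Otto and Villani 2000; Bobkov et al. 2001). □

The first part shows that, without a penalty, the exponent in the general bound (1) cannot be improved for barycenters of three strongly log-concave measures. For two such measures, the exponent is $1/2$ by Gozlan et al. (2026). The second part shows that no Talagrand constant polynomial in $1/\gamma$ can be derived from strong log-concavity of the labeling functions.

### 4.3 Finite-sample lower bounds

We finally show that the gaps affect the estimation problem itself. We observe $n$ independent draws from each normalized labeling function.

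**Theorem 3** *For all positive weights, there are a disc $\Omega$, a compact interval $I$, a family $(\tilde f^\ell)_{\ell\in I}$ of triples of log-concave densities in $\Omega$, and constants $c,C>0$ with the following properties. Write $h_\gamma^\ell$ for the barycenter of $\tilde f^\ell$ with penalty $\gamma$. For all large $n$ and all $0\le\gamma\le c/\log n$:*

1. *there are estimators $\hat f_i$ with $\sup_{\ell\in I}\sum_i\mathbb E\,W_2(\hat f_i,\tilde f_i^\ell)\le Cn^{-1/2}$;*
2. *there are $\ell,\ell'\in I$ with $\sum_iW_2(\tilde f_i^\ell,\tilde f_i^{\ell'})\le Cn^{-1/2}$ and $W_2(h_\gamma^\ell,h_\gamma^{\ell'})\ge cn^{-1/4}$;*
3. *every estimator $\hat h$ satisfies $\sup_{\ell\in I}\mathbb E\,W_2(\hat h,h_\gamma^\ell)\ge cn^{-1/4}$.*

*Proof* Fix $\ell_1<\ell_0$ and let $I=[\ell_1/L,\ell_1]$. Define $\tilde f_i^\ell$ as the convolution of $f_i^\ell$ with the uniform measure on the segment $[0,\varepsilon]e_i^\perp$. Its density is concave on a rectangle and zero elsewhere, hence log-concave. We fix $\varepsilon$ small enough for Lemma 5 to apply to every $\ell\in I$.

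Only $\tilde f_1^\ell$ depends on $\ell$, and it does so through the law of $X$. The empirical measure of $n$ draws of $X$ has expected squared $W_2$ error at most
$$\frac2{n+1}\int_0^\delta\frac{F_X(1-F_X)}{F_X'}\,dx\le\frac Cn$$
(Bobkov and Ledoux 2019, Theorem 5.1). Rescaling it by $1/\alpha_1$ and taking its product with the known transverse law proves part 1.

For $\ell\in I$ and $0<x\le\delta$, the definition of $F_X$ gives $|\partial_\ell F_X|\le Cx^{3/2}$ and $|\partial_\ell F_X'|\le C\sqrt x$. Since $F_X'\ge\sqrt x$, both $\log F_X'$ and the quantile function of $X$ are uniformly Lipschitz in $\ell$. Therefore
$$\mathrm{KL}(\tilde f_1^\ell\|\tilde f_1^{\ell'})\le\chi^2(\tilde f_1^\ell\|\tilde f_1^{\ell'})\le C|\ell-\ell'|^2,\qquad W_2(\tilde f_1^\ell,\tilde f_1^{\ell'})\le C|\ell-\ell'|.\tag{22}$$

Let $m(\ell)=h_\gamma^\ell(U_\ell)$. By (20) and the choice of $L$,
$$m(\ell_1)-m(\ell_1/L)\ge c_3:=\tfrac12c_1\ell_1^{8/5}.$$
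Divide $I$ into $J=\lceil C_0\sqrt n\rceil$ equal intervals. One of them, say $[\ell,\ell']$, satisfies $m(\ell')-m(\ell)\ge c_3/J$. For large $n$, the set $U_{\ell'}\setminus U_\ell$ lies within distance $r$ of $\partial U_{\ell'}$, so $h_\gamma^{\ell'}(U_\ell)\ge m(\ell')-e^{-b/\gamma}$. Then (21) gives
$$W_2^2(h_\gamma^{\ell'},h_\gamma^\ell)\ge r^2\big(c_3/J-2e^{-b/\gamma}\big).$$
If $\gamma\le b/\log n$, then $e^{-b/\gamma}\le1/n$, and the right-hand side is at least $cn^{-1/2}$ for large $n$. With (22), this proves part 2.

For a sufficiently large constant $C_0$, (22) and Pinsker's inequality show that the laws of the data under $\ell$ and $\ell'$ are at total variation distance at most $\frac12$. By the triangle inequality on their common part, the two risks of any estimator sum to at least $\frac12W_2(h_\gamma^\ell,h_\gamma^{\ell'})$. This proves part 3. □

Step (12) of Redko et al. (2019) bounds the distance between penalized barycenters by a multiple of $\gamma^{-1/2}$ times the square root of the distance between the inputs. Part 2 limits any improvement of this form. If an inequality
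$$W_2(h_\gamma,h'_\gamma)\le C(\gamma)\Big(\sum_iW_2(f_i,f_i')\Big)^\theta$$
holds for all log-concave triples in $\Omega$ with some $\theta>\frac12$, then taking $n=\lfloor e^{c/\gamma}\rfloor$ shows that $C(\gamma)$ grows at least exponentially in $1/\gamma$.

## 5 Conclusions and future perspectives

We showed that connectedness and Talagrand's inequality, which the unpenalized ideal joint hypothesis inherits from two domains under convexity assumptions, can both be lost with three domains in the plane. The resulting lower bounds match the general upper bounds in the exponent of the transport-entropy inequality and in the order of $\log C_T(h_\gamma)$.

Several questions remain open. Our measures on segments give infinitely many components, but we obtain only an arbitrary finite number for bodies with non-empty interior, and the required thinness depends on that number. We do not know whether three fixed convex bodies can give infinitely many components, or whether nearly round bodies always give a connected support. We also do not know whether $n^{-1/4}$ is the exact minimax rate for barycenters of log-concave labeling functions in the plane.
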